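\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Cv}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the FOCuS Pruning Theorem\\ for Exponential Family Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood-ratio test for a changepoint can be run online because most past locations can be discarded for good. Ward, Romano, Eckley and Fearnhead showed that the rule by which the FOCuS algorithm discards locations for Gaussian data also serves for other one-parameter exponential families, and that on average $O(\log T)$ locations remain at time $T$. Existing proofs work with the roots of likelihood curves or with a convex hull, and take the count from the theory of random walks. We give a short, self-contained proof that follows one quantity: the first time at which a detrended cumulative sum attains its minimum. One pair of inequalities identifies the locations that are kept, and one rearrangement of the data counts them. The same argument covers known and unknown pre-change parameters, and discrete as well as continuous data.
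\end{abstract}

\section{Introduction}

Many monitoring systems have to decide, after every observation, whether the distribution of a data stream has changed. They may have little computing power with which to do so, as when gamma ray bursts are detected on board a satellite \citep{poisson}. One can keep the cost low by fixing the size of the change \citep{page} or the width of a window \citep{mosum}, but a poor choice loses power. The likelihood-ratio test needs neither choice. Computed directly, however, it examines $T$ locations at time $T$.

For a change in Gaussian mean, the FOCuS algorithm of \citet{focus} computes this test from a short list of locations. The main theorem of \citet{ward} extends it to one-parameter exponential families. It says that the locations to keep are those that Gaussian FOCuS keeps when run on the sufficient statistics, whether or not the pre-change parameter is known, and that for exchangeable data their expected number is $O(\log T)$. This is the content of their Proposition~1, Corollaries~2 and~3, the paragraph following those corollaries, and Section~4.

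There are two existing approaches. \citet{ward} derive a recursion that compares roots of likelihood curves, show that the order of the roots does not depend on the model, and treat an unknown pre-change parameter by a further limiting argument. \citet{hull} instead use the fact that the log-likelihood is linear in time and the cumulative sum, which places the best location on a convex hull. The shortest version of this that we know is Proposition~1 of \citet{package}; see also Lemma~1 of \citet{papillon}. That proposition shows in a few lines that interior points of the hull can be discarded, and other papers are cited for the converse, the online update and the count. Both approaches obtain the count from a theorem on random walks, due to \citet{andersen} or \citet{kvz}. The resulting bounds in \citet{focus} and \citet{hull} are stated for continuous data, while Poisson and Bernoulli data are studied separately by \citet{poisson} and \citet{np}.

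In this paper we prove the whole theorem directly. We keep the linearity observation, but use no recursion for curves, no convex geometry and no theorem on random walks. The first minimiser of the detrended cumulative sum can never meet the algorithm's deletion rule, and this gives both exactness and the converse. We then count the stored locations by the distance from the first minimiser to the second, which makes a separate treatment of ties unnecessary.

The tools in the count are classical. Cyclic shifts go back to \citet{spitzer}, and counting the edges of a hull by permuting increments to \citet{baxter}; see also \citet[Proposition~1]{vz}. Our rearrangement is a form of the path transformation of \citet{ap}, who also analyse walks with ties. Our contribution is the short route from these ideas to the complete theorem.

\section{Background}

\subsection{Problem Statement}

We observe $x_1,x_2,\ldots$ and model them as independent, with densities $f(x\mid\theta)$, $\theta\in\Theta$. Distinct parameters are taken to give distinct distributions. At time $T$, a change from $\theta_0$ to $\theta_1$ at $\tau\in\{0,\ldots,T\}$ has log-likelihood
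\[
\ell(\theta_0,\theta_1,\tau)=\sum_{t=1}^{T}\log f(x_t\mid\theta_0)+\Cv_\tau^{(T)}(\theta_1),
\qquad
\Cv_a^{(b)}(\theta_1)=\sum_{t=a+1}^{b}\log\frac{f(x_t\mid\theta_1)}{f(x_t\mid\theta_0)}.
\]
Let $H_0=\{\theta_0\}$ if the pre-change parameter is known, and $H_0=\Theta$ if it is not. The test statistic is
\[
LR_T=2\Big\{\sup_{\theta_0\in H_0,\ \theta_1\in\Theta}\ \max_\tau\ \ell(\theta_0,\theta_1,\tau)-\sup_{\theta_0\in H_0}\sum_{t=1}^{T}\log f(x_t\mid\theta_0)\Big\}.
\]
To compute it, we need to keep only one maximising $\tau$ for each pair $(\theta_0,\theta_1)$. We keep the earliest. By a \emph{root} of the curve $\Cv_a^{(b)}$ we mean a zero other than $\theta_1=\theta_0$.

\subsection{FOCuS for Gaussian data}

For real numbers $y_1,y_2,\ldots$ and $a<b$, write
\[
\bar y_{a:b}=\frac{y_{a+1}+\cdots+y_b}{b-a}.
\]
To detect an increase in Gaussian mean, FOCuS stores an increasing list of locations. It deletes a location when the root of the curve for the block after it does not exceed the root for the block before it. For the first location in the list, the comparison is with $\theta_0$. The Gaussian root is $2\bar y_{a:b}-\theta_0$, so this is Algorithm~\ref{alg} with $l_0=\theta_0$. With $l_0=-\infty$ it is the pool-adjacent-violators algorithm of \citet{ayer}. We do not assume that the algorithm is correct, even in the Gaussian case.

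\begin{algorithm}[ht]
\caption{FOCuS pruning at time $T$, starting from $\I_0=(0)$.}
\label{alg}
\begin{algorithmic}[1]
\Require The list $\I_{T-1}$, the value $y_T$, and a constant $l_0\in[-\infty,\infty)$. At every stage the current list is written $\tau_1<\cdots<\tau_{n+1}$, and $l_i=\bar y_{\tau_i:\tau_{i+1}}$ for $1\le i\le n$.
\State Append $T$ to the list
\While{$n\geq1$ and $l_n\le l_{n-1}$}
\State Delete $\tau_n$ from the list
\EndWhile
\Ensure The resulting list, $\I_T$.
\end{algorithmic}
\end{algorithm}

Each step affects only the end of the list, so $l_0<\cdots<l_{n-1}$ holds throughout the loop. On exit, therefore,
\begin{equation}\label{eq:order}
l_0<l_1<\cdots<l_n<l_{n+1}:=\infty.
\end{equation}
No location is deleted twice, so at most $2T$ comparisons are made by time $T$.

The version in \citet{ward} does its deletions at the start of the next iteration, and so holds $\I_{T-1}$ at time $T$. This shift corresponds to leaving out the no-change location $\tau=T$, since $\Cv_\tau^{(T)}-\Cv_\tau^{(T-1)}$ is the same for all $\tau<T$.

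\section{FOCuS for Exponential Family Models}

Now let
\[
f(x\mid\theta)=\exp\{\alpha(\theta)\gamma(x)-\beta(\theta)+\delta(x)\},
\]
and run Algorithm~\ref{alg} on $y_t=\gamma(x_t)$. Table~\ref{tab} gives the standard examples. Call $(\theta_0,\theta_1)\in H_0\times\Theta$ an \emph{up-change} if $\alpha(\theta_1)>\alpha(\theta_0)$. For increasing $\alpha$ this means $\theta_1>\theta_0$. Down-changes are handled by a second list, with $(\alpha,\gamma)$ replaced by $(-\alpha,-\gamma)$. A location \emph{contributes} at time $T$ if it is the earliest maximiser of $\ell(\theta_0,\theta_1,\cdot)$ for some up-change.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\hline
Model & $\alpha(\theta)$ & $\beta(\theta)$ & $\gamma(x)$ & $\mu_0$\\ \hline
Gaussian mean & $\theta$ & $\theta^2/2$ & $x$ & $\theta_0$\\
Gaussian variance & $-1/(2\theta^2)$ & $\log\theta$ & $x^2$ & $\theta_0^2$\\
Poisson & $\log\theta$ & $\theta$ & $x$ & $\theta_0$\\
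Binomial, $N$ trials & $\log\{\theta/(1-\theta)\}$ & $-N\log(1-\theta)$ & $x$ & $N\theta_0$\\
Gamma, shape $\kappa$ & $-1/\theta$ & $\kappa\log\theta$ & $x$ & $\kappa\theta_0$\\ \hline
\end{tabular}
\caption{Five exponential families, with the pre-change mean $\mu_0$ of $\gamma(x)$.}
\label{tab}
\end{table}

Define the detrended cumulative sum, and the slope of a pair $\theta_0\ne\theta_1$, by
\[
W_s(t)=\sum_{j=1}^{t}(y_j-s),
\qquad
s(\theta_0,\theta_1)=\frac{\beta(\theta_1)-\beta(\theta_0)}{\alpha(\theta_1)-\alpha(\theta_0)}.
\]
With $s=s(\theta_0,\theta_1)$ and $\Delta=\alpha(\theta_1)-\alpha(\theta_0)$, the log-likelihood ratio of $x_t$ is $\Delta(y_t-s)$. Hence
\begin{equation}\label{eq:key}
\Cv_a^{(b)}(\theta_1)=\Delta\,\{W_s(b)-W_s(a)\}=\Delta\,(b-a)(\bar y_{a:b}-s).
\end{equation}
For an up-change, the earliest maximiser of the likelihood is thus the first minimiser of $W_s$. Algorithm~\ref{alg} finds this minimiser for all slopes at once.

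\begin{proposition}\label{prop:min}
Let $\I_T=(\tau_1,\ldots,\tau_{n+1})$. For every real $s>l_0$, the first minimiser of $W_s$ on $\{0,\ldots,T\}$ is $\tau_i$, where $i$ is the index with $l_{i-1}<s\le l_i$.
\end{proposition}

\noindent{\bf Proof:} See Appendix~\ref{app:min}.
\medskip

The model does not appear in this statement. It only determines which slopes arise. Suppose that $\theta_0$ is known, and that $\mu_0=\E_{\theta_0}\gamma(x)$ is finite.\footnote{This can fail only at an endpoint of the natural parameter space. If up-changes exist, that is the lower endpoint and $\mu_0=-\infty$. Every $\theta_1\ne\theta_0$ then gives an up-change, so \eqref{eq:up} and the proofs still hold, with $l_0=-\infty$.} For $\theta_1\neq\theta_0$ the Kullback--Leibler divergence $\E_{\theta_0}\log\{f(x\mid\theta_0)/f(x\mid\theta_1)\}=\Delta(s-\mu_0)$ is positive, so
\begin{equation}\label{eq:up}
(\theta_0,\theta_1)\text{ is an up-change}\iff s(\theta_0,\theta_1)>\mu_0.
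\end{equation}
This gives the equivalence of pruning.

\begin{corollary}\label{cor:same}
Let $\theta_0$ be known and take $l_0=\mu_0$.
\begin{enumerate}
\item[(i)] Every contributing location lies in $\I_T$.
\item[(ii)] Suppose that the curves $\Cv_{\tau_i}^{(\tau_{i+1})}$, $1\le i\le n$, have roots, or that the model is in Table~\ref{tab}. Then the contributing locations before $T$ are exactly $\tau_1,\ldots,\tau_n$. They are therefore the same as for the Gaussian mean model with data $\gamma(x_t)$ and pre-change mean $\mu_0$.
\end{enumerate}
\end{corollary}

\noindent{\bf Proof:} See Appendix~\ref{app:same}.
\medskip

The existence of roots is implicit in \citet{ward}, whose rule is defined by comparing them. They also assume that $s(\theta_0,\cdot)$ is strictly increasing, which Corollary~\ref{cor:same} does not need.

Their Proposition~1, on the ordering of roots, plays no part in our argument, but it can be read from \eqref{eq:key} much as in their paper. If $a<b<T$, and $\rho_a$ and $\rho_b$ are roots of $\Cv_a^{(T)}$ and $\Cv_b^{(T)}$, then
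\[
s(\theta_0,\rho_a)-s(\theta_0,\rho_b)=\bar y_{a:T}-\bar y_{b:T}=\frac{b-a}{T-a}\,(\bar y_{a:b}-\bar y_{b:T}).
\]
So when $s(\theta_0,\cdot)$ is strictly increasing, $\rho_a-\rho_b$ has the sign of $\bar y_{a:b}-\bar y_{b:T}$.

It remains to bound $n$, the number of stored locations before $T$.

\begin{proposition}\label{prop:count}
If $y_1,\ldots,y_T$ are exchangeable then, for any $l_0$,
\[
\E\, n\le\sum_{k=1}^{T}\frac1k\le 1+\log T.
\]
If instead $(y_1,\ldots,y_\nu)$ and $(y_{\nu+1},\ldots,y_T)$ are each exchangeable, for a fixed $0<\nu<T$, then $\E\,n\le2\{1+\log(T/2)\}$.
\end{proposition}

\noindent{\bf Proof:} See Appendix~\ref{app:count}.
\medskip

These are the bounds of \citet{focus} for data with no change and with one change. No assumption of independence or continuity is needed.

\section{Unknown Pre-change Parameter}

The pair $(\theta_0,\theta_1)$ affects the best location of an up-change only through its slope. Letting $\theta_0$ vary therefore just enlarges the set of slopes, and taking $l_0=-\infty$ covers them all. The locations $0$ and $T$ now both describe a model with no change.

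\begin{corollary}\label{cor:unknown}
Let $\theta_0$ be unknown and take $l_0=-\infty$. Every contributing location lies in $\I_T$. Suppose that each curve $\Cv_{\tau_i}^{(\tau_{i+1})}$ has a root for some $\theta_0$, or that the model is in Table~\ref{tab}. Then the contributing locations strictly between $0$ and $T$ are exactly $\tau_2,\ldots,\tau_n$, as for the Gaussian mean model with data $\gamma(x_t)$.
\end{corollary}

\noindent{\bf Proof:} See Appendix~\ref{app:same}.

\section{Adaptive Maxima Checking}

\citet[Proposition~4]{ward} also give a bound that often shows the statistic to be below a threshold without maximising every stored curve. We include it for completeness, with their telescoping argument written as a triangle inequality. Put
\[
F(b)=\sup_{\theta\in H_0}\sum_{t=1}^{b}\log f(x_t\mid\theta),
\qquad
G(a,b)=\sup_{\theta\in\Theta}\sum_{t=a+1}^{b}\log f(x_t\mid\theta),
\]
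both taken to be finite. The maximised log-likelihood ratio at time $b$ for a change at $a$ is $m_{a,b}=F(a)+G(a,b)-F(b)$.

\begin{proposition}\label{prop:max}
If $\tau_1<\cdots<\tau_{n+1}=T$ are any locations, then $m_{\tau_j,T}\le\sum_{i=1}^{n}m_{\tau_i,\tau_{i+1}}$ for every $j\le n$.
\end{proposition}

\noindent{\bf Proof:} See Appendix~\ref{app:max}.

\section{Numerical Examples}

Take $y=(0,3,1,2,4)$ and $\mu_0=1$. Algorithm~\ref{alg} produces the lists
\[
(1),\quad(1,2),\quad(1,3),\quad(1,4),\quad(1,4,5),
\]
ending with $l_1=2$ and $l_2=4$. The best location is $1$ for $1<s\le2$, is $4$ for $2<s\le4$, and is $5$ for $s>4$. The Gaussian model has $s=(1+\theta_1)/2$, so it switches at $\theta_1=3$ and $7$. The Poisson model has $s=(\theta_1-1)/\log\theta_1$, so it switches between the same locations at about $3.5$ and $10.3$.

These data contain a tie. The values of $W_2$ are $0,-2,-1,-2,-2,0$, with minimisers $1$, $3$ and $4$. The proof of Proposition~\ref{prop:count} assigns location $1$ the length $k=2$, the distance to the second minimiser, although its stored block has length $3$.

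Finally, some condition such as the existence of roots is needed in Corollary~\ref{cor:same}(ii). Restrict the Gaussian mean model to $\Theta=[-1,1]$, with $\theta_0=0$ and $y=(1,2)$. Then $\I_2=(0,1,2)$, but every slope is at most $1/2$, so only location $0$ contributes. The test is still computed exactly, by part (i).

\section{Discussion}

We have derived the pruning theorem from the identity \eqref{eq:key} and two elementary arguments about the first minimiser of $W_s$. The only outside fact used, beyond calculus, is that a Kullback--Leibler divergence is positive.

The argument relies on the sufficient statistic being a scalar, so it does not replace the convex hull approach of \citet{hull} for multivariate data. Also, the constant average cost of adaptive maxima checking is an empirical finding in \citet{ward}, and we have not proved it here.

\begin{thebibliography}{99}

\bibitem[Abramson and Pitman(2011)]{ap}
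Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. \emph{Combinatorics, Probability and Computing}, 20. arXiv:1011.3262.

\bibitem[Ayer et~al.(1955)]{ayer}
Ayer, M., Brunk, H.~D., Ewing, G.~M., Reid, W.~T. and Silverman, E. (1955). An empirical distribution function for sampling with incomplete information. \emph{Annals of Mathematical Statistics}, 26, 641--647.

\bibitem[Baxter(1961)]{baxter}
Baxter, G. (1961). A combinatorial lemma for complex numbers. \emph{Annals of Mathematical Statistics}, 32, 901--904.

\bibitem[Eichinger and Kirch(2018)]{mosum}
Eichinger, B. and Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. \emph{Bernoulli}, 24, 526--564.

\bibitem[Kabluchko et~al.(2017)]{kvz}
Kabluchko, Z., Vysotsky, V. and Zaporozhets, D. (2017). Convex hulls of random walks: expected number of faces and face probabilities. \emph{Advances in Mathematics}, 320. arXiv:1612.00249.

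\bibitem[Page(1954)]{page}
Page, E.~S. (1954). Continuous inspection schemes. \emph{Biometrika}, 41, 100--115.

\bibitem[Pishchagina et~al.(2023)]{hull}
Pishchagina, L., Romano, G., Fearnhead, P., Runge, V. and Rigaill, G. (2023). Online multivariate changepoint detection: leveraging links with computational geometry. arXiv:2311.01174.

\bibitem[Romano et~al.(2023a)]{focus}
Romano, G., Eckley, I., Fearnhead, P. and Rigaill, G. (2023a). Fast online changepoint detection via functional pruning CUSUM statistics. \emph{Journal of Machine Learning Research}, 24. arXiv:2110.08205.

\bibitem[Romano et~al.(2023b)]{np}
Romano, G., Eckley, I. and Fearnhead, P. (2023b). A log-linear non-parametric online changepoint detection algorithm based on functional pruning. arXiv:2302.02718.

\bibitem[Romano et~al.(2026a)]{package}
Romano, G., Ward, K., Fan, Y., Rigaill, G., Runge, V., Eckley, I. and Fearnhead, P. (2026a). focus and focus-cpt: fast online changepoint detection in R and Python. arXiv:2607.19961.

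\bibitem[Romano et~al.(2026b)]{papillon}
Romano, G., Liehrmann, A., Fearnhead, P. and Rigaill, G. (2026b). Papillon: pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762.

\bibitem[Sparre Andersen(1954)]{andersen}
Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. \emph{Mathematica Scandinavica}, 2, 195--223.

\bibitem[Spitzer(1956)]{spitzer}
Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \emph{Transactions of the American Mathematical Society}, 82, 323--339.

\bibitem[Vysotsky and Zaporozhets(2018)]{vz}
Vysotsky, V. and Zaporozhets, D. (2018). Convex hulls of multidimensional random walks. \emph{Transactions of the American Mathematical Society}, 370. arXiv:1506.07827.

\bibitem[Ward et~al.(2022)]{poisson}
Ward, K., Dilillo, G., Eckley, I. and Fearnhead, P. (2022). Poisson-FOCuS: an efficient online method for detecting count bursts with application to gamma ray burst detection. arXiv:2208.01494.

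\bibitem[Ward et~al.(2023)]{ward}
Ward, K., Romano, G., Eckley, I. and Fearnhead, P. (2023). A constant-per-iteration likelihood ratio test for online changepoint detection for exponential family models. arXiv:2302.04743.

\end{thebibliography}

\newpage
\appendix
\section{Proofs}

\subsection{The first minimiser is never deleted}\label{app:min}

We prove Proposition~\ref{prop:min}. Let $b$ be the first minimiser of $W_s$ on $\{0,\ldots,T\}$. Earlier values of $W_s$ are larger than $W_s(b)$, and later values are no smaller. That is,
\[
\bar y_{a:b}<s\quad(0\le a<b),
\qquad
s\le\bar y_{b:c}\quad(b<c\le T).
\]
Also $l_0<s$. So whenever Algorithm~\ref{alg} tests $\tau_n=b$, up to time $T$, it finds $l_{n-1}<s\le l_n$ and keeps $b$. Thus $b=\tau_i$ for some entry of $\I_T$. The same inequalities give $l_{i-1}<s\le l_i$, and by \eqref{eq:order} only one index has this property. \hfill$\square$

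\subsection{Equivalence of pruning}\label{app:same}

We prove Corollaries~\ref{cor:same} and~\ref{cor:unknown} together. Every up-change has slope $s>l_0$, by \eqref{eq:up} or because $l_0=-\infty$. By \eqref{eq:key} and Proposition~\ref{prop:min}, the contributing locations are exactly those $\tau_i$ for which $(l_{i-1},l_i]$ contains the slope of an up-change. In particular, they lie in $\I_T$.

If $\Cv_{\tau_i}^{(\tau_{i+1})}$ has a root $\rho$, then $s(\theta_0,\rho)=l_i>l_0$ by \eqref{eq:key} and \eqref{eq:order}. For known $\theta_0$, the pair $(\theta_0,\rho)$ is an up-change by \eqref{eq:up}. For unknown $\theta_0$, one of $(\theta_0,\rho)$ and $(\rho,\theta_0)$ is an up-change, and they have the same slope. So $\tau_i$ contributes.

For the models in Table~\ref{tab}, $s(\theta_0,\theta_1)$ is continuous in $\theta_1>\theta_0$ and tends to $\beta'(\theta_0)/\alpha'(\theta_0)=\mu_0$ as $\theta_1\downarrow\theta_0$. At the upper end of $\Theta$ it tends to $\sup\gamma$, which is $N$ for the Binomial and $\infty$ otherwise. The slopes therefore fill $(\mu_0,\sup\gamma)$, which meets $(l_{i-1},l_i]$ for every $i\le n$. When $\theta_0$ also varies they fill $(\inf\gamma,\sup\gamma)$, which meets $(l_{i-1},l_i]$ for $2\le i\le n$. In that case $\tau_1=0$, since $l_0=-\infty$ prevents its deletion. \hfill$\square$

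\subsection{The number of stored locations}\label{app:count}

We prove Proposition~\ref{prop:count}. Let $E_{a,k}$ be the set of sequences $y\in\mathbb{R}^T$ for which $a$ and $a+k$ are the first two minimisers of $W_s$, where $s=\bar y_{a:a+k}$.

For $i\le n$, Proposition~\ref{prop:min} shows that $\tau_i$ is the first minimiser of $W_{l_i}$. Since $W_{l_i}(\tau_{i+1})=W_{l_i}(\tau_i)$, there is a second minimiser, say $\tau_i+k$. The equal heights force $\bar y_{\tau_i:\tau_i+k}=l_i$, so $y\in E_{\tau_i,k}$. Hence
\begin{equation}\label{eq:sum}
\E\,n\le\sum_{k=1}^{T}\ \sum_{a=0}^{T-k}\Prob(y\in E_{a,k}).
\end{equation}

Fix $k$. Put $u=T-k$, $s=\bar y_{u:T}$ and $W=W_s$, so that $W(u)=W(T)$. For $0\le a\le u\le b<T$, rotate the last $k$ observations and insert them after position $a$:
\[
y^{a,b}=(y_1,\ldots,y_a,\ \ \underbrace{y_{b+1},\ldots,y_T,\ y_{u+1},\ldots,y_b}_{k\text{ terms with mean }s},\ \ y_{a+1},\ldots,y_u).
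\]
The cumulative sums of $y^{a,b}$, detrended by $s$, are in order
\[
\begin{array}{lll}
\text{at times }0,\ldots,a-1: & W(t), & t=0,\ldots,a-1;\\[2pt]
\text{at times }a,\ldots,a+k-1: & W(a)+W(t)-W(b),\quad & t=b,\ldots,T-1,\ u,\ldots,b-1;\\[2pt]
\text{at times }a+k,\ldots,T: & W(t), & t=a,\ldots,u.
\end{array}
\]
Suppose that $y^{a,b}\in E_{a,k}$. The first and third rows show that $a$ is the first minimiser of $W$ on $\{0,\ldots,u\}$. The second shows that $b$ is the only minimiser of $W$ on $\{u,\ldots,T-1\}$. As $W$ does not depend on $(a,b)$, this happens for at most one pair. Each $y^{a,b}$ has the law of $y$, and $b$ takes $k$ values, so
\[
1\ge\sum_{a,b}\Prob(y^{a,b}\in E_{a,k})=k\sum_{a=0}^{T-k}\Prob(y\in E_{a,k}).
\]
Substituting in \eqref{eq:sum} gives the first bound.

For the second bound, each $\tau_i$ with $i\le n$ is still the first minimiser of $W_{l_i}$ on $\{0,\ldots,\nu\}$ if $\tau_i<\nu$, and on $\{\nu,\ldots,T\}$ otherwise. By Proposition~\ref{prop:min} it is a non-final entry of the list for that segment alone. Applying the first bound to each segment gives $\E\,n\le2+\log\{\nu(T-\nu)\}\le2\{1+\log(T/2)\}$. \hfill$\square$

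\subsection{Maxima checking bound}\label{app:max}

We prove Proposition~\ref{prop:max}. The supremum of a sum is at most the sum of the suprema. So, for $a<b<c$, we have $m_{a,b}\ge0$ and
\[
m_{a,b}+m_{b,c}-m_{a,c}=G(a,b)+G(b,c)-G(a,c)\ge0.
\]
Therefore $m_{\tau_j,T}\le\sum_{i=j}^{n}m_{\tau_i,\tau_{i+1}}\le\sum_{i=1}^{n}m_{\tau_i,\tau_{i+1}}$. \hfill$\square$

\end{document}
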